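# Four Queries per Nat: Reproducing Noisy First-Order Training from Directional Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning is often motivated by the redundancy of gradients, both within a step and across steps. We determine how many queries this redundancy can save. Consider any optimizer that receives $T$ gradients with isotropic Gaussian noise added, and a simulator that can only ask for exact directional derivatives of the current minibatch loss. Given any predictive model of the gradients and a bound on their total energy, we reproduce the whole run, up to a small total variation error, with $(4+\varepsilon)\mathcal I+\widetilde O(T)$ queries. Here $\mathcal I$ is the excess log-loss of the model in nats. For the best model it is the mutual information between the problem and the run. The dimension does not enter, and the constant $4$ is optimal in the worst case.

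For an $m\times n$ layer whose gradient tensor is within squared distance $R$ of CP rank $r$, the cost at noise level $\sigma$ is $\widetilde O(r(m+n+T)+R/\sigma^2)$. For $r\le\min(m,n,T)$, this is optimal up to logarithms whenever it improves on the trivial bounds. These results allow unrestricted computation. Given $r$ and $R$, a polynomial-time method that stores only low-rank factors attains the same bound at constant error with $\widetilde O(r^3)$ extra queries.

## 1 Introduction

ZO methods fine-tune large language models without backpropagation (Malladi et al., 2023). Their weakness is the number of queries. An average of $k$ two-point estimates of a gradient $g$ has variance about $\|g\|^2/k$ in every coordinate. Matching $T$ steps of first-order (FO) training in dimension $d$ therefore takes about $dT$ queries.

Gradients in fine-tuning are far from arbitrary. Each one is close to a low-rank matrix, which motivates LOZO (Chen et al., 2024) and SubZero (Yu et al., 2024). Sun et al. (2025) observed that the gradients of different steps also lie near a common subspace. Their method, TeZO, treats the perturbations of an $m\times n$ layer as a tensor of canonical polyadic (CP) rank $r$. This lowers the count of random numbers from $mnT$ to $r(m+n+T)$.

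**Motivation.** That saving does not reach the query count. TeZO draws its spatial factors independently of the loss and freezes them, so it never learns the subspace that the gradients share. Its stated rate keeps the factor $d$. Using the structure is difficult: each gradient must be estimated before later ones exist, and estimation errors change those later gradients. *Can a training run be reproduced with as few queries as it takes to describe its gradients?*

We show that it can, for every kind of structure. The main tool combines ordinary Gaussian queries so that the estimate is the gradient plus isotropic Gaussian noise, up to an exponentially small error. A model of the gradients then affects only the number of queries, and a poor model cannot distort the run. In particular, low-rankness needs to hold only for the noisy FO run.

Our contributions are the following.

- We simulate any Gaussian-noised FO run with $4+\varepsilon$ directional derivatives per nat, plus a polylogarithmic number per step. The constant $4$ cannot be lowered (Theorem 1). Metric entropy determines the query complexity for a small neighborhood of any bounded class of runs, up to a logarithm and the per-step term (Theorem 2).
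- We show that $r(m+n+T)$, plus the residual energy in units of the noise variance, is the query complexity of approximately low CP rank, up to logarithms and in the nontrivial range (Theorem 3). The factors need no incoherence or conditioning.
- We give a polynomial-time version with low-rank memory and an additive $\widetilde O(r^3)$ term (Theorem 4), and derive guarantees for smooth nonconvex losses (Theorem 5).

## 2 Related Work

**Zeroth-order optimization.** The classical rates lose a factor $d$ against FO methods (Ghadimi and Lan, 2013; Nesterov and Spokoiny, 2017). Without structure this loss is necessary (Duchi et al., 2015; Xia and Yuan, 2026). A small Hessian trace removes it (Malladi et al., 2023; Yue et al., 2023; Akiyama, 2026). Those analyses show when estimator noise is harmless, whereas we reduce the cost of reaching a given noise level.

**Structured gradients.** Allen et al. (2026) estimate approximately low-rank gradients by matrix sensing. Choromanski et al. (2019) and Cosson et al. (2022) learn a shared subspace of $\mathbb R^d$. Ryabchenko et al. (2026) use supplied hint subspaces, and Chayti et al. (2026) track a residual relative to a known gradient component. Krishnamurthy and Singh (2013) complete low-rank tensors by adaptive entry sampling under incoherence. Our Algorithm 2 adapts residual sampling (Bhaskara et al., 2019) and the determinant potential of online row sampling (Cohen et al., 2016).

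**Information theory.** Reverse Shannon theorems simulate a channel with a number of bits close to the mutual information (Bennett et al., 2002; Harsha et al., 2010). Their encoder sees its input, while ours sees only linear measurements. Compression-based sensing (Jalali and Maleki, 2016) and posterior sampling (Jalal et al., 2021) relate measurements to description length when a single fixed signal is to be approximated.

We borrow three known ideas:

- Progressive Gaussian refinement comes from stochastic localization (Eldan, 2013) and diffusion-based compression (Theis et al., 2022).
- Lemma 2 is a form of the identity between estimation error and relative entropy (Duncan, 1970; Verdú, 2010).
- The entropy and capacity arguments for Theorem 2 follow Yang and Barron (1999) and Price and Woodruff (2011).

**This work.** To our knowledge, the simulation of a noisy gradient oracle at its information cost is new, as are the sampler of Lemma 1 and the sharp constant.

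## 3 Preliminaries

**Notations.** Norms are Euclidean or Frobenius, and logarithms are natural. The letters $c,C$ denote positive absolute constants, and a subscript marks a dependence. When $d=mn$, we view $g_t\in\mathbb R^d$ as a matrix $G_t$. The whole sequence is the tensor $\mathbf G$. We write

$$p_r=r(m+n+T),\qquad \mathcal R_r(\mathbf G)=\inf_{u_s,v_s,\chi_s}\Big\|\mathbf G-\sum_{s=1}^r u_s\circ v_s\circ\chi_s\Big\|^2 .$$

The symbols $S$ and $R$ denote upper bounds on the energy $\|\mathbf G\|^2$ and the residual $\mathcal R_r(\mathbf G)$. The notation $\widetilde O$ hides logarithms of $T$, $S/\sigma^2$, $S/R$ and $1/\delta$, and the dependence on $\varepsilon$.

**Reference run.** An *environment* consists of a random element $\omega$ and measurable maps $g_t=g_t(\omega,Y_{<t})\in\mathbb R^d$, for $t=1,\dots,T$. Its *reference run* at noise level $\sigma>0$ is

$$Y_t=g_t+\sigma N_t,\qquad N_t\sim\mathcal N(0,I_d)\ \text{independent}. \tag{1}$$

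In applications, $\omega$ contains the loss, the minibatches and the optimizer's coins. The vector $g_t$ is the minibatch gradient at the iterate computed from $Y_{<t}$. This covers SGD, momentum and Adam on noisy gradients, as well as Langevin dynamics.

**ZO simulator.** In round $t$, a simulator adaptively chooses directions $z$, receives $\langle g_t,z\rangle$, and outputs $Y_t$. Each such *query* is a directional derivative, the limit of a two-point difference. All queries of a round use the same minibatch, and their number may vary between rounds.

A simulator has *error $\delta$ and cost $Q$* if it can be coupled with the reference run, with the same $\omega$, so that:

- all outputs agree on an event $\mathcal A$ of probability at least $1-\delta$;
- $\mathbb E[\mathbf 1_{\mathcal A}\cdot\#\text{queries}]\le Q$.

By Markov's inequality, stopping it after $Q/\delta'$ queries adds at most $\delta'$ to the error.

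For a set $\mathcal K\subset\mathbb R^{dT}$, consider all environments whose reference tensor lies in $\mathcal K$. Let $Q^*(\mathcal K)$ be the infimum of the costs that one simulator achieves in all of them with error $1/20$.

**Models.** A *model* $\mu$ assigns to each history $Y_{<t}$ a distribution $\mu_t$ on $\mathbb R^d$, its prediction of $g_t$. Its excess log-loss on the reference run is

$$\mathcal I(\mu)=\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(\mathcal N(g_t,\sigma^2I)\,\big\|\,\mu_t*\mathcal N(0,\sigma^2I)\big). \tag{2}$$

The model need not be correct. The best choice of $\mu_t$ is the conditional law of $g_t$ given $Y_{<t}$. For this choice, the chain rule gives $\mathcal I(\mu)=I(\omega;Y_1,\dots,Y_T)$.

## 4 Methodology

We first build a Gaussian sampler, then guide it with a model, and finally give an efficient method for low-rank tensors. The algorithms are written for $\sigma=1$. The general case follows by rescaling.

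### 4.1 From Queries to a Gaussian Sample

Suppose that we can query $h\in\mathbb R^d$ and want a sample of $\mathcal N(h,I)$. Its density relative to $\mathcal N(0,I)$ is $e^{\langle h,z\rangle}e^{-\|h\|^2/2}$. A query gives the first factor, but the norm in the second is unknown. However, the second factor equals $\mathbb E\cos\langle h,z'\rangle$ for an independent standard Gaussian $z'$.

This suggests the following weight. For $y\in\mathbb R^k$ and a unit vector $a\in\mathbb R^k$, let

$$\varphi_y(a)=e^{\langle a,y\rangle}\,\mathbb E_{a'}\cos\langle a',y\rangle, \tag{3}$$

where $a'$ is a uniform unit vector orthogonal to $a$.

> **Procedure GAUSS$(h)$**, with parameters $\theta\in(0,1]$ and an integer $\ell\ge1$.
>
> 1. Query $h$ along $\ell$ standard Gaussian directions, and let $v$ be the mean squared answer. Set $\nu=\ell+\lfloor e^{2\theta}v\rfloor$ and $k=2\nu+3$.
> 2. Draw a standard Gaussian matrix $Z\in\mathbb R^{d\times k}$ and query $y=Z^\top h$.
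> 3. Draw a unit vector $a$ with density proportional to $\max(\varphi_y,0)$. Return $Za$.

The weight depends on $a$ only through $\langle a,y\rangle$, so step 3 is a one-dimensional sampling problem. The procedure uses about $2\|h\|^2$ queries.

### 4.2 Model-Guided Refinement

Subtracting a prediction $c$ reduces the cost to about $2\|g_t-c\|^2$. We reveal $Y_t$ in stages and improve the prediction between them. For $s>0$, define the posterior mean

$$c_\mu(s,X)=\frac{\int x\,e^{\langle x,X\rangle-s\|x\|^2/2}\,\mu(dx)}{\int e^{\langle x,X\rangle-s\|x\|^2/2}\,\mu(dx)} .$$

> **Algorithm 1: one round of the simulator.** Let $s_j=e^{(j-J)\theta}$ for $j=-1,0,\dots,J$.
>
> 1. Set $X=\sqrt{s_0}\;\mathrm{GAUSS}(\sqrt{s_0}\,g_t)$.
> 2. For $j=0,\dots,J-1$:
>    - Draw $s$ uniformly from $[s_{j-1},s_j]$, and draw $N\sim\mathcal N(0,I)$.
>    - Set $c=c_{\mu_t}\big(s,\ (s/s_j)X+\sqrt{s(1-s/s_j)}\,N\big)$ and $\Delta=s_{j+1}-s_j$.
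>    - Set $X\leftarrow X+\Delta c+\sqrt\Delta\;\mathrm{GAUSS}\big(\sqrt\Delta\,(g_t-c)\big)$.
> 3. Output $Y_t=X$.

If GAUSS were exact, each increment would have law $\mathcal N(\Delta g_t,\Delta I)$, whatever the value of $c$. This is why the model affects only the cost. Table 1 lists the costs for several models.

**Table 1.** Queries needed by Algorithm 1, up to logarithms. In each row, $R$ bounds the squared distance from $\mathbf G$ to the stated structure.

| Structure used by the model | Queries |
|---|---|
| None | $T+S/\sigma^2$ |
| Each gradient has rank $r$ | $r(m+n)T+R/\sigma^2$ |
| The gradients share an $r$-dimensional subspace | $r(mn+T)+R/\sigma^2$ |
| The gradient tensor has CP rank $r$ | $r(m+n+T)+R/\sigma^2$ |

### 4.3 Learning the Factors in Polynomial Time

Our model for CP tensors is a very large mixture, so its posterior mean is expensive. Designed queries give a cheaper way to form predictions.

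> **Procedure GROW$(U,A)$**, for a subspace $U$, a matrix $A$ and a threshold $\tau>0$. Repeat:
>
> 1. Query $P_U^\perp A$ along two standard Gaussian directions, and let $v$ be the mean squared answer.
> 2. Draw $\xi\sim\mathrm{Exp}(1)$. If $v\le\tau\xi$, stop.
> 3. Draw a standard Gaussian vector $z$, read $Az$ by queries, and add it to $U$.

> **Algorithm 2: factor tracking.** Start with zero subspaces $U\subset\mathbb R^m$, $V\subset\mathbb R^n$ and $F\subset\mathbb R^{m\times n}$. In round $t$:
>
> 1. Run GROW$(U,G_t)$ and GROW$(V,G_t^\top)$.
> 2. Run GROW$(F,\bar G_t)$, where $\bar G_t=P_UG_tP_V$ is treated as a single column.
> 3. Query an orthonormal basis of $F$ and output $\widehat G_t=P_FG_t$.

A query to $\bar G_t$ is one query to $G_t$, and reading $\bar G_t$ takes $\dim U\cdot\dim V$ queries. Since $F\subset U\otimes V$, its basis is stored as small core matrices. To obtain a simulator, output $\widehat G_t+\mathrm{GAUSS}(G_t-\widehat G_t)$.

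## 5 Theoretical Analysis

All proofs are in Appendix A. For $\delta\in(0,1/2)$, define the overhead

$$H_\delta=T\Lambda\log(2T\Lambda/\delta),\qquad \Lambda=\log\!\big(e+S/(\sigma^2T)\big).$$

**Theorem 1 (Four queries per nat).**

(a) *Fix a model $\mu$, a bound $S$ and $\varepsilon\in(0,1)$. With suitable $\theta,\ell,J$, Algorithm 1 has error $\delta$ and cost*

$$(4+\varepsilon)\,\mathcal I(\mu)+C_\varepsilon H_\delta$$

*in every environment whose reference run satisfies $\mathbb E\|\mathbf G\|^2\le S$.*

(b) *For every $\gamma<4$, there are $\delta>0$ and a sequence of one-round environments with $I=I(\omega;Y_1)\to\infty$ and $\mathbb E\|g_1\|^2/\sigma^2=O(I)$, in which every simulator with error $\delta$ has cost at least $\gamma I$. This holds even if the simulator knows the law of the environment.*

**Remark 1.** The overhead in (b) is polylogarithmic in $I$, so the constant in (a) is optimal. One factor $2$ converts squared prediction error into relative entropy. The other is the price of not knowing the norm of that error. For differentiable losses, Algorithm 1 can use forward differences, at one function value per query plus one per round. In each fixed environment, the additional error tends to zero with the perturbation radius.

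The next result gives a converse for every bounded class. Let $N(\mathcal K,u)$ be the least number of balls of radius $u$ that cover $\mathcal K$.

**Theorem 2 (Arbitrary structure).** *Let $\mathcal K\subset\mathbb R^{dT}$ be nonempty, with $\|\mathbf G\|^2\le S$ on $\mathcal K$. Let $\mathcal K^+$ be its closed $\sigma$-neighborhood, and put*

$$\kappa=\inf_{u>0}\big\{\log N(\mathcal K,u)+u^2/\sigma^2\big\}.$$

*Then*

$$\frac{c\kappa-C}{\log(2+dTS/\sigma^2)}\ \le\ Q^*(\mathcal K^+)\ \le\ C\,(\kappa+H_{1/20}).$$

**Remark 2.** Some neighborhood is needed, since one exact query can identify a member of a finite set. The lower bound also holds for offline algorithms whose queries mix all rounds. Thus working causally, on gradients that react to the estimates, costs at most a logarithmic factor and the overhead.

**Theorem 3 (CP rank).**

(a) *There is a simulator, which is not given a rank, with error $\delta$ and cost*

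$$C\,\mathbb E\min_{r\ge0}\left\{p_r\log\Big(2+\frac{\|\mathbf G\|^2}{\sigma^2p_r}\Big)+\frac{\mathcal R_r(\mathbf G)}{\sigma^2}\right\}+CH_\delta$$

*in every environment whose reference run satisfies $\mathbb E\|\mathbf G\|^2\le S$. For $r=0$, the expression in braces means $\|\mathbf G\|^2/\sigma^2$.*

(b) *Let $1\le r\le\min(m,n,T)$, $0\le R\le S$ and $\mathcal K=\{\mathbf G:\|\mathbf G\|^2\le S,\ \mathcal R_r(\mathbf G)\le R\}$. Then*

$$Q^*(\mathcal K)\ge c\min\{p_r+R/\sigma^2,\ S/\sigma^2,\ mnT\}-C.$$

**Remark 3.** The minimum in (a) is inside the expectation, so the rank and the factors are chosen after seeing the run. The last two terms in (b) are the trivial bounds, which correspond to using no structure and to reading every entry.

**Theorem 4 (Polynomial time and low-rank memory).** *Let $r\ge1$, $0<R\le S$, $L=\log(e+S/R)$ and $\tau=R/(rL)$. Run Algorithm 2 on a sequence in which $G_t$ may depend on everything before round $t$. Suppose that $\mathbb E\|\mathbf G\|^2\le S$ and $\mathbb E\mathcal R_r(\mathbf G)\le R$. Let $K$ be the final value of $\dim U+\dim V+\dim F$. Then*

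$$\mathbb EK\le CrL,\qquad \mathbb E\sum_t\|G_t-\widehat G_t\|^2\le CR.$$

*The algorithm makes at most $6T+K(m+n+T+2)+K^3$ queries and polynomially many arithmetic operations. Apart from its random directions, it stores $O((K+1)(m+n)+K^3)$ numbers.*

*If a reference run satisfies the two hypotheses, the associated simulator has error $1/20$ and cost*

$$O\big(p_rL+r^3L^3+R/\sigma^2+T\log(2T)\big).$$

**Remark 4.** For $r^2\le m+n+T$, the cubic term is absorbed up to logarithms. The random directions can be replayed rather than stored, as in MeZO.

We now turn to minimizing $f(W)=\mathbb E_\xi f(W,\xi)$. Let $G_t=\nabla f(W_t,\xi_t)$, with independent minibatches $\xi_t$.

**Assumption 1.** The gradient of $f$ is $\lambda$-Lipschitz, and $f(W_1)-\inf f\le D_0$.

**Assumption 2.** The minibatch gradient is unbiased, with variance at most $\sigma_0^2$ for some $\sigma_0>0$.

**Theorem 5 (Convergence).** *Let Assumptions 1 and 2 hold. In each part, suppose that the run described satisfies $\mathbb E\|\mathbf G\|^2\le S$ and $\mathbb E\mathcal R_r(\mathbf G)\le R$, where $r\ge1$.*

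(a) *Take $\sigma^2=\sigma_0^2/d$ and $\eta=\min\{1/\lambda,\sqrt{D_0/(\lambda\sigma_0^2T)}\}$. The reference run $W_{t+1}=W_t-\eta Y_t$ satisfies*

$$\frac1T\sum_t\mathbb E\|\nabla f(W_t)\|^2\le\frac{2\lambda D_0}{T}+4\sigma_0\sqrt{\frac{\lambda D_0}{T}},$$

*and it can be simulated with error $\delta$ and cost $\widetilde O(p_r)+CdR/\sigma_0^2$.*

(b) *With the parameters of Theorem 4, the run $W_{t+1}=W_t-\widehat G_t/\lambda$ uses only the queries of Algorithm 2 and satisfies*

$$\frac1T\sum_t\mathbb E\|\nabla f(W_t)\|^2\le\frac{2\lambda D_0}{T}+2\sigma_0^2+\frac{CR}{T}.$$

**Remark 5.** Plain averaging needs about $dS/\sigma_0^2$ queries to reach the noise level in (a). Here $d$ multiplies only the residual. If the residual is a fixed fraction of the energy, the gain in (a) is only a constant factor, and Theorem 3(b) shows that simulation cannot do better in general. Part (b) removes that term at the price of an error floor.

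## 6 Conclusion

Noisy FO training can be reproduced with about four directional derivatives per nat, plus a polylogarithmic number per step. For tensors of low CP rank, this turns TeZO's count of random numbers into a nearly optimal count of queries. The results are theoretical, and we have not measured the residuals of real fine-tuning runs. It remains open whether the $r^3$ term can be removed in polynomial time, and how small the overhead can be.

## A Proofs of Main Theorems

Except in A.5, we rescale so that $\sigma=1$.

The lower bounds use one standard fact. Subtracting known combinations of earlier answers makes adaptive queries orthonormal, and redundant queries can be dropped. If the hidden vector has law $\mathcal N(x,\beta^2I)$, the answer to each such query $z$ has conditional law $\mathcal N(\langle x,z\rangle,\beta^2)$ given the past.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $k=2\nu+3$ with $\nu\ge\max(1,e^\theta\|h\|^2)$. The output of steps 2 and 3 of GAUSS is within total variation distance*

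$$\frac{e^{-\nu(\sinh\theta-\theta)}}{1-e^{-\theta}} \tag{4}$$

*of $\mathcal N(h,I)$.*

*Consequently, for $\ell=\lceil C_\theta\log(2/\delta')\rceil$ and every $h$, the whole procedure has total variation error at most $\delta'$. Its expected number of queries is at most $2e^{2\theta}\|h\|^2+3\ell+3$.*

*Proof.* We show that the signed weight (3) gives the target law exactly, in the spirit of unbiased density estimation (Ghurye and Olkin, 1969). We then bound its negative part. Below, $da$ is the uniform probability measure on the unit sphere.

*The weight integrates to one.* Write $(a,a')=(Oe_1,Oe_2)$ for a Haar orthogonal matrix $O$. Then $\int\varphi_y\,da$ is the average of $e^{x_1}\cos x_2$ over the sphere $\|x\|=\|y\|$. This function is harmonic, so its average equals its value at the origin, which is $1$.

*The signed law is exact.* For a fixed orthonormal pair $(a,a')$, the vectors $z=Za$ and $z'=Za'$ are independent standard Gaussians. Moreover, $\langle a,y\rangle=\langle h,z\rangle$ and $\langle a',y\rangle=\langle h,z'\rangle$. For any Borel set $A$,

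$$\mathbb E\int\mathbf 1_A(Za)\varphi_y(a)\,da=\mathbb E\big[\mathbf 1_A(z)e^{\langle h,z\rangle}\big]\,\mathbb E\cos\langle h,z'\rangle=\mathcal N(h,I)(A).$$

Since $\int\varphi_y^+=1+\int\varphi_y^-$, the function $\varphi_y^+/\int\varphi_y^+-\varphi_y$ has integral zero and $L^1$ norm at most $2\int\varphi_y^-$. The total variation error is therefore at most $\mathbb E\int\varphi_y^-\,da$.

*The negative part is small.* It vanishes if $h=0$, so let $\rho=\|h\|>0$. Let $y_\perp$ be the component of $y$ orthogonal to $a$. Poisson's integral for the Bessel function gives

$$\varphi_y(a)=e^{\langle a,y\rangle}\Psi(\|y_\perp\|),\qquad \Psi(s)=\Gamma(\nu+1)(2/s)^\nu J_\nu(s).$$

We use two classical facts: $|J_\nu|\le1$ on $[0,\infty)$, and $J_\nu>0$ on $(0,\nu]$ (DLMF 10.9.4, 10.14.1 and 10.21.3).

For fixed $a$, the variable $\langle a,y\rangle\sim\mathcal N(0,\rho^2)$ is independent of $\|y_\perp\|$. Also $\|y_\perp\|=\rho\sqrt{2u}$, where $u$ has density $u^\nu e^{-u}/\Gamma(\nu+1)$. Hence

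$$\mathbb E\int\varphi_y^-\,da\le e^{\rho^2/2}\int_{\nu^2/(2\rho^2)}^\infty(2u/\rho^2)^{\nu/2}e^{-u}\,du .$$

Write $\rho^2=\nu e^{-\vartheta}$, so that $\vartheta\ge\theta$. The lower limit is $\nu e^\vartheta/2$, and there the integrand equals $\exp(\nu\vartheta-\nu e^\vartheta/2)$. Beyond that point, its logarithmic derivative is $\nu/(2u)-1\le-(1-e^{-\vartheta})$. The right side is thus at most (4) with $\vartheta$ in place of $\theta$. This expression decreases in $\vartheta$, which proves (4).

In step 1, $v$ has the law of $\|h\|^2\chi_\ell^2/\ell$. By the Chernoff bound, $v\ge e^{-\theta}\|h\|^2$ except with probability $\exp(-\ell(e^{-\theta}-1+\theta)/2)$. In that case $\nu\ge\max(\ell,e^\theta\|h\|^2)$, and (4) applies. The query bound follows from $\mathbb Ev=\|h\|^2$. ∎

**Lemma 2.** *Let $\mu$ be a distribution on $\mathbb R^d$, let $g\in\mathbb R^d$, and let $X_s\sim\mathcal N(sg,sI)$. For $0<s_*<1$,*

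$$\int_{s_*}^1\mathbb E\|g-c_\mu(s,X_s)\|^2\,ds\le2\,\mathrm{KL}\big(\mathcal N(g,I)\,\|\,\mu*\mathcal N(0,I)\big).$$

*Proof.* Take $X_s=sg+B_s$ for a Brownian motion $B$, and set

$$M_s=\int e^{\langle x-g,B_s\rangle-s\|x-g\|^2/2}\,\mu(dx).$$

This is a positive martingale with mean one, and the divergence equals $-\mathbb E\log M_1$. Restricting the integral to a ball of positive mass shows that $\log M_s$ is integrable.

For $s>0$, $M_s$ is a smooth function of $(s,B_s)$. It satisfies $dM_s=M_s\langle b_s,dB_s\rangle$, where $b_s=c_\mu(s,X_s)-g$. Let $\zeta\le1$ be the time at which $\int_{s_*}^\zeta\|b_s\|^2ds$ reaches a given level, or $1$ if it does not. Itô's formula and two applications of Jensen's inequality give

$$\tfrac12\,\mathbb E\int_{s_*}^\zeta\|b_s\|^2ds=\mathbb E\log M_{s_*}-\mathbb E\log M_\zeta\le-\mathbb E\log M_1 .$$

Let the level tend to infinity. ∎

**Proof of (a).** Choose $\theta$ with $4e^{3\theta}=4+\varepsilon$. Set $J=\lceil\Lambda/\theta\rceil$, and take $\ell$ from Lemma 1 with $\delta'=\delta/(T(J+1))$.

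Consider first an ideal algorithm in which each call GAUSS$(h)$ returns an exact sample of $\mathcal N(h,I)$. Given $\omega$ and the earlier rounds, its increments are independent Gaussians whose laws do not depend on $c$. So $X\sim\mathcal N(s_jg_t,s_jI)$ at the start of stage $j$, and the outputs form a reference run.

Given $s$, the second argument passed to $c_{\mu_t}$ has law $\mathcal N(sg_t,sI)$. Also $s_{j+1}-s_j=e^\theta(s_j-s_{j-1})$. Summing Lemma 2 over the rounds gives

$$\mathbb E\sum_{\text{calls}}\|h\|^2\le s_0S+2e^\theta\,\mathcal I(\mu)\le T+2e^\theta\,\mathcal I(\mu). \tag{5}$$

Couple the real and ideal algorithms one call at a time. While they agree, they pass the same $h$ to GAUSS, and a maximal coupling fails with probability at most $\delta'$. The event $\mathcal A$ that all calls agree has probability at least $1-\delta$.

For each call, bound $\mathbf 1_{\mathcal A}$ by the indicator of agreement before that call, and apply the query bound of Lemma 1 conditionally. By (5), the cost is at most

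$$2e^{2\theta}\big(T+2e^\theta\mathcal I(\mu)\big)+T(J+1)(3\ell+3)\le(4+\varepsilon)\mathcal I(\mu)+C_\varepsilon H_\delta. \qquad ∎$$

To justify the claim on finite differences in Remark 1, fix a history and the directions of one call. Almost surely, small changes in the answers leave $\nu$ unchanged. The normalized density $\varphi_y^+/\int\varphi_y^+$ is continuous in $y$ with values in $L^1$. Each call can therefore be coupled to its exact version with failure probability tending to zero. Dominated convergence over the $T(J+1)$ calls completes the argument.

**Proof of (b).** Let $\rho$ be large, $d=\lceil\rho^3\rceil$, and $b$ uniform on $\{0,1\}$. Let $\omega=g$, where $g\sim\mathcal N(0,(\rho+b)^2I/d)$ given $b$. Then

$$\tfrac d2\log(1+\rho^2/d)\le I(g;Y\mid b)\le I(g;Y)\le\tfrac12\mathbb E\|g\|^2,$$

so $I=(1+o(1))\rho^2/2$. It suffices to show that if simulators with errors $\delta\to0$ have cost at most $\alpha\rho^2$ along a sequence $\rho\to\infty$, then $\alpha\ge2$.

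Stop each simulator after $\rho^2/\sqrt\delta$ queries. Its error is then at most $\delta+\alpha\sqrt\delta$, and its expected number of queries is at most $(\alpha+\sqrt\delta)\rho^2$. Append the query $z=Y$, and form

$$w=(\langle g,Y\rangle-\rho^2)/\rho .$$

In the reference run, $\langle g,Y\rangle$ has law $\mathcal N(\|g\|^2,\|g\|^2)$ given $g$. Moreover, $\|g\|^2=\rho^2+2b\rho+o(\rho)$ in probability. So, given $b$, the simulated $w$ converges in law to $\mathcal N(2b,1)$.

Each orthonormalized answer has conditional law $\mathcal N(0,(\rho+b)^2/d)$. The divergence between these two laws is $(1+o(1))/\rho^2$ in either direction. By the chain rule, the average of the two divergences between the transcripts is at most $\alpha+o(1)$. Data processing and lower semicontinuity of relative entropy give

$$\alpha\ge\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(2,1)\big)=2. \qquad ∎$$

### A.2 Proof of Theorem 2

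**Lemma 3.** *Let $\pi$ be a distribution on a countable set of tensors. There is a model $\mu$ such that, in every environment,*

$$\mathcal I(\mu)\le\mathbb E\inf_{\mathbf X}\big\{2\log(1/\pi(\mathbf X))+\|\mathbf G-\mathbf X\|^2\big\}.$$

*Proof.* Let $\mu_t$ be the posterior of $X_t$ given $Y_{<t}$, computed as if $\mathbf Y=\mathbf X+\mathbf N$ with $\mathbf X\sim\pi$. In the reference run, define

$$M^\pm=\sum_{\mathbf X}\pi(\mathbf X)\exp\big(\pm\langle\mathbf N,\mathbf G-\mathbf X\rangle-\tfrac12\|\mathbf G-\mathbf X\|^2\big).$$

The ratio of the model's density of $\mathbf Y$ to its true density given $\omega$ is $M^-$. The chain rule gives $\mathcal I(\mu)=-\mathbb E\log M^-$.

Each $g_t$ is determined before $N_t$ is drawn, so $\mathbb EM^+=1$ and $\mathbb E\log M^+\le0$. Finally, $M^+M^-\ge\pi(\mathbf X)^2e^{-\|\mathbf G-\mathbf X\|^2}$ for every $\mathbf X$. Take logarithms, optimize over $\mathbf X$, and take expectations. ∎

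**Upper bound.** Let $\pi$ be uniform on a $u$-cover of $\mathcal K$. Lemma 3 gives $\mathcal I(\mu)\le2\log N(\mathcal K,u)+(u+1)^2$. Apply Theorem 1(a) with the energy bound $2S+2$, and optimize $u$.

**Lower bound.** We may assume that $\kappa$ exceeds a large constant. For $u^2=\kappa/2$, the definition of $\kappa$ gives $N(\mathcal K,u)\ge e^{\kappa/2}$. Hence $\mathcal K$ contains $M=\lceil e^{\kappa/32}\rceil$ points at pairwise squared distance at least $\kappa/2$.

Let $\mathbf X$ be uniform on these points, and let $\mathbf G\sim\mathcal N(\mathbf X,\beta^2I)$ with $\beta^2=1/(10dT)$. Then $\mathbf G\in\mathcal K^+$ with probability at least $9/10$.

Stop a simulator of cost $Q$ after $20Q$ queries, so that its error on $\mathcal K^+$ is at most $1/10$. In the reference run, nearest-neighbor decoding of $\mathbf X$ from $\mathbf Y$ fails with probability at most

$$M\exp\!\big(-\kappa/(16(1+\beta^2))\big)\le1/10 .$$

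In the simulation it therefore fails with probability at most $3/10$. By Fano's inequality, the transcript carries at least $0.7\log M-\log2$ nats about $\mathbf X$.

Each orthonormalized query is one use of a Gaussian channel with signal power at most $S$ and noise variance $\beta^2$. It contributes at most $\frac12\log(1+10dTS)$ nats. Comparing the two bounds proves the claim. ∎

### A.3 Proof of Theorem 3

The factors of a bounded CP tensor can be arbitrarily large, so we cannot simply discretize them. We use Dudley's (1978) random separation argument instead. Zhang and Kileel (2023) give related covering bounds.

**Lemma 4.** *Let $\mathcal V$ be the image of a polynomial map of degree at most $3$ in $p$ variables. For $0<u\le1$, the part of $\mathcal V$ in the unit ball has a $u$-net of size at most $(2/u)^{Cp}$.*

*Proof.* Take $N$ points of this set at pairwise distance at least $u$. We may assume $\log N\ge p$.

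For two of the points, the vectors $(x,1)$ and $(x',1)$ have norm at most $\sqrt2$. They span a parallelogram of area at least $u$, so their angle is at least $u/2$. A standard Gaussian functional gives them different signs with probability at least $u/(2\pi)$. By a union bound, some $M=\lceil4\pi u^{-1}\log N\rceil$ affine functions give the $N$ points distinct sign vectors in $\{\pm1\}^M$.

Warren's (1968) theorem states that $M\ge p$ polynomials of degree at most $3$ in $p$ variables realize at most $(12eM/p)^p$ such sign vectors. With $\alpha=(\log N)/p$, this gives $e^\alpha\le168e\,\alpha/u$. Hence $\alpha\le C\log(2/u)$. A maximal separated set is a net. ∎

**Proof of (a).** Give the zero tensor weight $1/2$. For $r\ge1$ and $j\ge0$, take a $\sqrt{p_r}$-net of the tensors with CP rank at most $r$ and norm at most $2^j\sqrt{p_r}$. Spread weight $2^{-r-j-2}$ uniformly over this net. By Lemma 4, each of its points has $\log(1/\pi)\le Cp_r(j+1)$.

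Tensors of rank at most $r$ are closed under scalar multiplication. The infimum defining $\mathcal R_r(\mathbf G)$ can therefore be restricted to tensors of norm at most $\|\mathbf G\|$.

Take the least $j$ with $2^j\sqrt{p_r}\ge\|\mathbf G\|$. Then $j+1\le C\log(2+\|\mathbf G\|^2/p_r)$. The corresponding net has a point within squared distance $2\mathcal R_r(\mathbf G)+2p_r$ of $\mathbf G$. Lemma 3 and Theorem 1(a) complete the proof. ∎

The same argument, with $r(m+n)T$ or $r(mn+T)$ variables, gives the two middle rows of Table 1.

**Proof of (b).** Let $F$ be a $D$-dimensional space of tensors, and let $u\le D$. Suppose that $\mathcal K$ contains every element of $F$ with squared norm at most $2u$. We claim that $Q^*(\mathcal K)\ge cu-C$, and we may assume that $u$ is large.

Draw $\mathbf G\sim\mathcal N(0,\beta^2I_F)$ with $\beta^2=u/D$. By Chebyshev's inequality, the reference run satisfies

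$$\|\mathbf G\|^2\le2u,\qquad\langle\mathbf G,\mathbf Y\rangle\ge u/2,\qquad\|P_F\mathbf Y\|^2\le4D$$

with probability at least $0.9$. For a simulator of cost $Q$ stopped after $20Q$ queries, this event has probability at least $0.8$.

Project the queries onto $F$, append $P_F\mathbf Y$, and let $E$ be their span. On the event above,

$$\|P_E\mathbf G\|^2\ge\frac{\langle\mathbf G,P_F\mathbf Y\rangle^2}{\|P_F\mathbf Y\|^2}\ge\frac{\beta^2u}{16}.$$

The orthonormalized answers have variance $\beta^2$, so $\mathbb E\|P_E\mathbf G\|^2\le\beta^2(20Q+1)$. Thus $20Q+1\ge u/20$, which proves the claim.

We apply the claim twice:

- Let $F$ consist of the tensors supported on $r$ fixed fibers along the longest mode. They have CP rank at most $r$, and $D\ge p_r/3$. Take $u=\min(D,S/2)$.
- Let $F$ be the whole space, and take $u=\min(mnT,R/2)$.

The larger of the two bounds gives the result. ∎

### A.4 Proof of Theorem 4

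**Lemma 5.** *Start from $U=0$ and call GROW on square-integrable matrices $A_1,\dots,A_T$, each determined before its call. Let $U_t$ be the subspace after call $t$. Then*

$$\frac1\tau\,\mathbb E\sum_t\|P_{U_t}^\perp A_t\|^2=\mathbb E\dim U_T\le C\,\mathbb E\log\det\Big(I+\frac1\tau\sum_tA_tA_t^\top\Big).$$

*Proof.* In one trial, write $\rho=\|P_U^\perp A\|$. The statistic $v$ is $\rho^2$ times a standard exponential variable. The trial therefore inserts a vector with probability $q=\rho^2/(\rho^2+\tau)$, and

$$(1-q)\rho^2=\tau q. \tag{6}$$

Almost surely, each insertion raises the dimension, and each call ends with exactly one stopping trial. Summing (6) over all trials gives the equality.

For the inequality, attach the matrix $(Az)(Az)^\top/\rho^2$ to each insertion, and let $\Sigma$ be the running sum. Its range lies in $U$, so $(I+\Sigma)^{-1}\succeq P_U^\perp$. An insertion thus raises $\log\det(I+\Sigma)$ by at least

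$$\log\big(1+\|P_U^\perp Az\|^2/\rho^2\big).$$

The ratio is a convex combination of $\chi_1^2$ variables. By concavity, the expected increase is at least $c_0=\mathbb E\log(1+\chi_1^2)>0$. Hence, for the final sum,

$$c_0\,\mathbb E\dim U_T\le\mathbb E\log\det(I+\Sigma). \tag{7}$$

Let $X_t$ be the sum of the matrices attached in call $t$, and let $D_t=A_tA_t^\top/\tau$. A trial with $\rho>0$ contributes $qA_tA_t^\top/\rho^2=(1-q)D_t$ in expectation. The sum of $1-q$ over the trials of a call has expectation one. Thus $\mathbb E_tX_t\preceq D_t$, where $\mathbb E_t$ conditions on everything before the call.

Set $M_t=I+\sum_{i\le t}D_i$ and $B_t=M_t+\sum_{i\le t}X_i$. Concavity of $\log\det$ and the relation $B_{t-1}\succeq M_{t-1}$ give

$$\mathbb E_t\log\frac{\det B_t}{\det B_{t-1}}\le\log\det\big(I+2D_t^{1/2}B_{t-1}^{-1}D_t^{1/2}\big)\le2\log\frac{\det M_t}{\det M_{t-1}}.$$

Sum over $t$, use $I+\Sigma\preceq B_T$, and combine with (7). ∎

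**Proof of the theorem.** Suppose that a positive semidefinite matrix $M$ has trace $s$, and that its eigenvalues beyond the $r$ largest sum to $b$. Then

$$\log\det(I+M/\tau)\le r\log\big(1+s/(r\tau)\big)+b/\tau. \tag{8}$$

Every unfolding of a tensor of CP rank $r$ has matrix rank at most $r$. So $\sum_tG_tG_t^\top$ and $\sum_tG_t^\top G_t$ both have $s=\|\mathbf G\|^2$ and $b\le\mathcal R_r(\mathbf G)$. Lemma 5, (8) and Jensen's inequality give

$$\mathbb E(\dim U+\dim V)\le C\big(r\log(1+SL/R)+rL\big)\le CrL.$$

Since $\|G_t-\bar G_t\|^2\le\|P_U^\perp G_t\|^2+\|G_tP_V^\perp\|^2$, the equality in Lemma 5 gives $\mathbb E\|\mathbf G-\bar{\mathbf G}\|^2\le CR$. Therefore $\mathbb E\mathcal R_r(\bar{\mathbf G})\le CR$. Also $\|\bar{\mathbf G}\|\le\|\mathbf G\|$.

Apply Lemma 5 and (8) to the temporal unfolding of $\bar{\mathbf G}$. This yields $\mathbb E\dim F\le CrL$ and $\mathbb E\sum_t\|P_F^\perp\bar G_t\|^2\le CR$, where $F$ in the sum is the subspace at the end of round $t$. Because $F\subset U\otimes V$,

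$$\|G_t-\widehat G_t\|^2=\|G_t-\bar G_t\|^2+\|P_F^\perp\bar G_t\|^2 .$$

This proves both expectation bounds.

There are $3T+K$ trials, with two queries each. Insertions into $U$ and $V$ use at most $K(m+n)$ queries, and insertions into $F$ use at most $K^3$. Step 3 uses at most $KT$. The stored objects are the two spatial bases, the cores of the basis of $F$, and work arrays of the same sizes. All computations are projections and orthogonalizations.

For the simulator, run Algorithm 2 alongside the reference run with the same coins. Couple the calls to GAUSS as in A.1, with $\delta'=1/(40T)$. By Lemma 1, these calls cost $O(R+T\log(2T))$. Intersecting the agreement event with $\{K\le40\,\mathbb EK\}$ gives error $1/20$ and the stated cost. ∎

### A.5 Proof of Theorem 5

**(a)** The vector $Y_t$ is conditionally unbiased for $\nabla f(W_t)$, with variance at most $2\sigma_0^2$. For $\eta\le1/\lambda$, smoothness gives

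$$\mathbb Ef(W_{t+1})\le\mathbb Ef(W_t)-\tfrac\eta2\,\mathbb E\|\nabla f(W_t)\|^2+\lambda\eta^2\sigma_0^2 .$$

Summing bounds the average squared gradient by $2D_0/(\eta T)+2\lambda\eta\sigma_0^2$. Substituting $\eta$ gives the rate. The cost follows from Theorem 3(a) and Jensen's inequality.

**(b)** Smoothness gives

$$f(W_{t+1})\le f(W_t)-\frac1{2\lambda}\Big(\|\nabla f(W_t)\|^2-\|\widehat G_t-\nabla f(W_t)\|^2\Big).$$

The last squared norm is at most $2\|\widehat G_t-G_t\|^2+2\|G_t-\nabla f(W_t)\|^2$. Sum over $t$, and apply Theorem 4 and Assumption 2. ∎
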